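# The Expressive Power of Low Precision Transformers with Arbitrary Rotary Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Brösamle and Eckstein proved that softmax transformers of logarithmic depth and width simulate Turing machines even when activations and attention weights are rounded. Their models receive the binary expansion of every position. For rotary encodings (RoPE) they sketch a variant that needs specially chosen frequencies, unrotated coordinates and a growing mantissa. We remove all three requirements. One set of weights, of the same asymptotic size and with four mantissa bits, works for every choice of rotation angles. This covers standard RoPE with a fixed base and all coordinates rotated, as well as no positional encoding at all.

In this generality the logarithmic depth is optimal. Without positional encoding, any transformer that tolerates constant errors in its attention outputs, as theirs and ours do, needs this depth regardless of width and Chain-of-Thought length. We also prove that the standard frequencies with a fixed integer base separate a number of positions exponential in the head dimension.

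## 1 Introduction

Brösamle and Eckstein (2026), henceforth BE, brought Turing machine simulations close to practical transformers by using softmax attention, rounding and moderate weights. One important difference remains: each token is told its position in binary. Most current language models instead rotate queries and keys by position-dependent angles (Su et al., 2021).

Appendix F.2 of BE sketches how to accommodate such rotations at context length $N$. It uses frequencies whose longest period is of order $N$, runs the simulation in coordinates that are not rotated, and needs $O(\log\log N)$ mantissa bits. Each requirement looks natural. With a fixed base, every coordinate eventually turns full circle, so its contribution to a score can have either sign. A short mantissa does not allow the rotation to be undone accurately. We show that none of the requirements is needed, and determine the depth needed to do without them.

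**Main results.** BE treat regular languages, Turing machines with Chain-of-Thought (CoT), and Turing machines with summarized CoT (SCoT). The context bound $N$ is linear in the length, time or space bound, respectively. We prove the following.

- All three tasks are solved with depth and width $O(\log N)$, one head per layer and four mantissa bits. The weights do not depend on the rotation angles, which may be arbitrary or zero (Theorem 3.1).
- The standard frequencies with any fixed integer base separate $N$ positions by a constant gap at head dimension $O(\log N)$ (Theorem 4.1). For base $10000$ and head dimension $128$, any two positions at distance at most $10^{44}$ differ by more than $30^\circ$ in some plane (Corollary 4.2).
- If the angles have period $P$, a transformer that tolerates constant errors in its head outputs needs depth $\Omega(\log(N/P))$ at any width. With zero angles and no tolerance assumption, depth $\Omega(\log N/\log\log N)$ is necessary at the width and precision of BE (Theorem 5.1).

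BE ask whether logarithmic model size is necessary. The first and third results settle this for depth, for error-tolerant models without positional encoding. They make no such claim for binary embeddings.

Theorem 3.1 uses rounding to make discrete choices, so its weights depend on an upper limit $b^*$ on the mantissa length. For the standard frequencies, Theorem 4.3 removes this limit at the cost of a growing mantissa.

| Work | Positional information | Needs unrotated coordinates | Activation mantissa |
|---|---|---|---|
| BE, main results | binary embedding | yes | at least $1$ |
| BE, Appendix F.2 (sketch) | frequencies $2\pi/2^s$, down to $\Theta(1/N)$ | yes | $O(\log\log N)$ |
| Theorem 3.1 | any angles, or none | no | $4$ to $b^*$ |
| Theorem 4.3 | standard RoPE, fixed base | no | at least $\log_2\log N+O(1)$ |

*Table 1. All four constructions have depth and width $O(\log N)$.*

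**Construction Outline.** Rotation and rounding both leave the zero vector unchanged. We therefore arrange that a matching key has score exactly zero and that every mismatch has a negative score. For this it suffices to undo each rotation to within less than $45^\circ$, which a position can do after probing the first token.

Such heads can compare the sizes of two sets of positions up to a factor of two. Repeated rough comparisons cut the context into ever shorter intervals, until each position has its own label. Exact positions, and then the simulation, follow from these labels.

**Prior Work.** Causal attention can recover position $i$ from the number $1/i$ (Kazemnejad et al., 2023), and related encodings underlie the simulation of Merrill and Sabharwal (2024). Distinguishing neighbouring positions in this way takes $\Omega(\log N)$ bits. Li et al. (2024) use constant precision and also rely on rounding, but store a circuit in the positional embedding.

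Men et al. (2024) argue that the RoPE base limits the usable context. Their criterion concerns heads that do not compensate for the rotation, so it does not conflict with our results. Barbero et al. (2025) construct previous-token heads with RoPE and show that rotation can disrupt content matching. Jerad et al. (2026) study fixed finite-precision rotary models, and simulate temporal logic using periodic frequencies and unrotated coordinates.

Several of our tools are known. The token format follows BE, the search for the latest write is from Wei et al. (2022), and the automaton scan is as in Liu et al. (2023). Pointer jumping and carry-save addition are standard. Theorem 4.1 is an explicit instance of the norm argument of Perron (1921). The lower bounds combine the dilution of attention (Hahn, 2020; Barbero et al., 2024) with a quantitative form of the cropping argument that Yang et al. (2025) adapt from Behle et al. (2009).

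## 2 Preliminaries

### 2.1 Automata, Turing Machines and (Summarized) Chain-of-Thought

We follow the conventions of BE. A Turing machine $M$ has several one-sided tapes, and a head that moves left from cell $0$ stays there. The first tape holds the input $w$ and finally the output $f_M(w)$. Time and space are $t_M(w)$ and $s_M(w)\ge|w|$.

With CoT, the model continues the prompt `<inp>` $w$ `</inp>` until it writes `<outp>` $f_M(w)$ `</outp>`. With SCoT, it may instead end a segment with a block `<summ>` … `</summ>`. This block alone is the prompt of the next segment.

The three tasks and their context bounds are:

- **(R)** Given a finite automaton $M$, output on `<bos>` $w$ whether $M$ accepts $w$, for all $|w|\le\hat n$. Here $N=\hat n+1$.
- **(C)** Compute $f_M(w)$ with CoT and $O(t_M(w)+|w|)$ tokens, whenever $|w|,t_M(w)\le\hat t$. Here $N=4\hat t+4$.
- **(S)** Compute $f_M(w)$ with SCoT, $O(t_M(w)+|w|)$ tokens in total and segments of length $O(s_M(w))$, whenever $s_M(w)\le\hat s$. Here $N=3\hat s+9$.

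We write $r=\lceil\log_2N\rceil$. Constants in upper bounds may depend on $M$.

### 2.2 Transformers with Rotary Encodings

Positions start at $0$, and token embeddings have no positional term. Each of the $L$ layers adds to the residual stream the output of $H$ causal softmax heads, and then that of a ReLU MLP with one hidden layer. The next token maximizes a linear readout. The *width* is the maximum of $H$ and the dimensions $d,d_k,d_v,d_{\rm ff}$.

Queries and keys consist of $m=d_k/2$ planes. An *angle table* is any family $(\phi_{i,s})_{i\ge0,\,0\le s<m}$ with $\phi_{0,s}=0$. The map $\operatorname{rot}_i$ turns plane $s$ by $\phi_{i,s}$. All heads use the same table, and scores are

$$\langle\operatorname{rot}_iq_i,\operatorname{rot}_jk_j\rangle/\sqrt{d_k}.$$

RoPE is the case $\phi_{i,s}=i\omega_s$. The *standard schedule* with base $B$ is $\omega_s=B^{-s/m}$. The zero table means that there is no positional encoding.

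### 2.3 Precision and Rounding

We use floating-point formats with subnormals, rounding to nearest and a fixed tie rule. With $b$ mantissa bits and smallest normal number $\nu$, in the absence of overflow,

$$|[x]-x|\le2^{-b-1}\max(|x|,\nu).\tag{1}$$

As in BE, matrix products and scores are computed exactly. All residual vectors, queries, keys, values, head outputs, attention outputs, and MLP activations and outputs are rounded to a format $\mathbb F_{\rm act}$. Queries and keys are rounded both before and after rotation.

**Definition 2.1 (Tolerance).** Let $0<\delta\le1$. In a *$\delta$-run*, each head output is replaced, before it is rounded, by any vector within $\delta$ of the exact softmax average in every coordinate. A transformer solves a task *$\delta$-tolerantly* if its value vectors have entries in $[-1,1]$ and all its $\delta$-runs solve the task.

Suppose attention weights are rounded to a format with at least four mantissa bits and $\nu\le1/N$. By (1), their total error is at most $2^{-5}\sum_j(\alpha_{ij}+1/N)\le1/16$. Thus $1/16$-tolerance covers the attention formats of BE, which have $O(\log\log N)$ exponent bits. The denoising construction in BE's Theorem 4.2 is itself $1/16$-tolerant.

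## 3 Constructions for Arbitrary Rotations

**Theorem 3.1.** Fix one of the tasks (R), (C), (S) and a constant $b^*\ge4$. There are $c=O((\log N)^{3/4})$ and a transformer with $H=1$, depth and width $O(\log N)$, and parameters bounded by $\max(c,2^{b^*+3})$, with the following property. It solves the task $1/16$-tolerantly for every angle table and every activation format with $4\le b\le b^*$ whose normal range contains $[1/16,4c]$.

The parameter magnitudes and the $O(\log\log\log N)$ activation exponent bits are as in BE. Since the table is arbitrary, the angles themselves may be computed inaccurately. In task (C), the model writes exactly one token per machine step between input and output.

The proof passes through an intermediate model.

**Definition 3.2 (Voting programs).** Each position holds a list of bits. Initially these describe its token and whether it is position $0$. There are two instructions.

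- A *local instruction* overwrites some bits, each by a function of at most three bits of the same position.
- A *vote* uses registers $a_i,a'_i,v_i$, where $a'_0=0$. Let $J_i=\{j\le i:\langle a_i,a'_j\rangle=0\}$, which contains $0$. For each coordinate of $v$, let $\mu$ be its mean over $J_i$. Position $i$ receives $1$ if $\mu\ge1/2$, receives $0$ if $\mu\le1/3$, and receives an arbitrary bit otherwise.

A program must be correct for all choices of the arbitrary bits. It is *small* if it has $O(r)$ bits per position and $O(r)$ instructions. It is *clear* if no mean ever lies in $(1/3,1/2)$.

Call `<bos>`, `<inp>` and `<summ>` *start tokens*. A context is *proper* if it has length at most $N$, begins with a start token, and contains at most one other, at a position $i\ge3$.

**Lemma 3.3 (Compilation).** On proper contexts, every small voting program is executed by a transformer with the properties in Theorem 3.1. For clear programs, the restriction $b\le b^*$ is unnecessary and exact arithmetic is also allowed.

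**Lemma 3.4 (Positions).** A small voting program gives every position its binary expansion.

**Lemma 3.5 (Simulation).** Given binary positions, each of the tasks (R), (C), (S) has a small clear program for the next token. All contexts that arise are proper.

Composing the two programs and compiling the result proves Theorem 3.1. The lemmas are proved in Appendix A.

## 4 The Standard Schedule

Section 3 extracts no positional information from the rotations. The standard schedule does contain such information, at distances far beyond its base. Put

$$\Gamma(n)=\sum_{s<m}\bigl(1-\cos n\omega_s\bigr).$$

Take a query and a key that agree and have unit length in each plane. Moving them $n$ positions apart lowers their inner product by $\Gamma(n)$.

**Theorem 4.1 (Separation).** Let $B\ge2$ be an integer and let $k$ be the degree of $B^{1/m}$ over $\mathbb Q$. Then $k\ge m/\log_2B$, and $k=m$ if $B$ is not a perfect power. If $k\ge2$, the standard schedule satisfies

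$$\Gamma(n)\ge B^{-2}(kn)^{-2/(k-1)}\qquad\text{for all integers }n\ge1.$$

In particular, $\Gamma(n)\ge1/(16B^2)$ for $1\le n\le2^{k-1}$.

For comparison, take any $m$ frequencies and let $N$ be an $m$-th power. Dirichlet's approximation theorem gives some $1\le n\le N$ with $\Gamma(n)\le2\pi^2mN^{-2/m}$. So when $k=m$, no schedule can improve the exponent $2/(m-1)$ beyond $2/m$.

**Corollary 4.2.** Let $B=10^4$ and $d_k=128$. For every integer $1\le n\le10^{44}$, some angle $n\omega_s$ is more than $30^\circ$ from every multiple of $2\pi$.

The gap lets a head attend to any fixed offset. This replaces Lemma 3.4, the only step whose votes are not clear.

**Theorem 4.3.** Fix an integer $B\ge2$. Under the standard schedule, each of the tasks (R), (C), (S) is solved $1/16$-tolerantly by a transformer with $H=1$, depth and width $O_B(\log N)$, and parameters bounded by $c=O_B((\log N)^{3/4})$. The same weights work in exact arithmetic and in every format with $b\ge\log_2\log N+O_B(1)$ whose normal range contains $[1/16,4c]$.

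Let $\mathcal L$ be the language of binary words whose second-to-last symbol is $1$.

**Proposition 4.4.** Let $B\ge2$ be an integer and $m\ge2\log_2B$. Under the standard schedule, one layer recognizes $\mathcal L$ up to length $\hat n$, $1/16$-tolerantly, with $O_B(\log m+(\log\hat n)/m)$ bits per activation.

The results of this section assume exact angles, as BE do. The proofs are in Appendix B.

## 5 Depth Lower Bounds

Recognizing $\mathcal L$ is an instance of (R). Copying the input is an instance of (C) and (S), for a machine that halts at once.

**Theorem 5.1.** Suppose a transformer of depth $L$ recognizes $\mathcal L$, or copies its input, on all binary words of length at most $\hat n$. It may use CoT or SCoT of any length.

**(a)** If it is $\delta$-tolerant and the angles have period $P$ in $i$ modulo $2\pi$, then, at any width and precision,
$$L\ge\frac{\log(\hat n/2P)}{\log(7/\delta)}.$$

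**(b)** If it is $\delta$-tolerant and only $m'$ planes are rotated, by arbitrary angles, then, at any width,
$$L=\Omega\!\left(\frac{\log\hat n}{m'\log|\mathbb F_{\rm act}|+\log(\delta^{-1}\log\hat n)}\right).$$

**(c)** Suppose the angles are zero, the width is $D$, and $\mathbb F_{\rm act}\subseteq2^{-p}\mathbb Z\cap[-2^p,2^p]$. Suppose attention weights are exact or rounded to a set of at most $2^p$ numbers. Then, with no tolerance assumption,
$$L=\Omega\!\left(\frac{\log\hat n}{p+\log D}\right).$$

By (a), the depth in Theorem 3.1 is optimal up to a constant for every table of period at most $N^{1-\varepsilon}$, including the zero table.

By (b), constant depth and constant tolerance require $m'\log|\mathbb F_{\rm act}|=\Omega(\log\hat n)$ for any frequencies. Proposition 4.4 attains this with the standard schedule whenever $m\le\log\hat n/\log\log\hat n$.

The smallest formats allowed by BE and by Theorem 3.1 have $p=O(\log\log N)$. So (c) shows that, at polylogarithmic width, giving up tolerance saves at most a factor $O(\log\log N)$ in depth. The proof of the theorem is in Appendix C.

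## 6 Conclusion and Future Work

The simulations of BE need no positional information beyond the causal mask, and no table of rotation angles can obstruct them. Without such information, their logarithmic depth is necessary for error-tolerant models.

We do not know whether the upper limit on the mantissa in Theorem 3.1 can be removed, or whether the factor $\log\log N$ in Theorem 5.1(c) can actually be saved. All results concern expressivity and say nothing about training.

## A Additional Material for Section 3

### A.1 Proof of Lemma 3.3

Use one plane for each coordinate of the longest register $a_i$, so that $m=O(r)$. Let $c$ be the least power of two with

$$c^2\ge16\sqrt{d_k}\,\ln(64N).$$

Let $G=2^{b^*+3}$, or $G=16$ for a clear program.

The residual stream holds the program's bits, a constant $1$, two coordinates per plane and $O(r)$ scratch coordinates. A layer skips attention by setting $W_O=0$. A scratch entry $x$ is reset exactly by adding $\operatorname{ReLU}(-x)-\operatorname{ReLU}(x)$. We repeatedly use that rounding never moves a number past an element of the format.

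**Local instructions.** A conjunction of literals is one ReLU neuron, and a function of three bits is a sum of at most eight disjoint conjunctions. One more neuron subtracts the old bit. So one MLP with $O(r)$ neurons executes the instruction exactly.

**Reading a head.** A value bit $v$ is sent as $1-2v$. For a coordinate $o$ of the perturbed head output, two MLPs compute

$$y=\bigl[\operatorname{ReLU}([o]-1/8)\bigr],\qquad f=\bigl[\operatorname{ReLU}(1-Gy)\bigr]\in[0,1].\tag{2}$$

If $o\le1/8$, then $f=1$. If $o\ge3/16$, then $y\ge1/16$ and $f=0$.

If $b\le b^*$ and $G=2^{b^*+3}$, then $f$ is a bit for every $o$. Indeed, $[o]>1/8$ implies $[o]-1/8\ge2^{-b-3}$. This number is in the format, so $Gy\ge1$.

Say that a head *selects* a nonempty set $J$ if its scores are equal on $J$ and lower by at least $\ln(64N)$ elsewhere. The weight outside $J$ is then at most $1/64$. With $\mu$ the mean of $v$ over $J$, we get

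$$|o-(1-2\mu)|\le1/32+1/16=3/32.$$

Thus $\mu\ge1/2$ gives $o\le1/8$, and $\mu\le1/3$ gives $o\ge1/3-3/32>3/16$. A head that selects $J_i$, followed by (2), therefore executes a vote.

**Finding position 0.** A head with zero queries selects $\{0,\dots,i\}$ under any rotation. Let $v_j$ indicate that token $j$ is not a start token. In a proper context, $\mu=0$ at position $0$ and $\mu\ge1/2$ elsewhere. This supplies the initial flag.

**Undoing the rotations approximately.** Fix a plane $s$ and a position $i\ge1$. Let $R$ be the rotation by $\phi_{i,s}$, let $z=R^{-1}(1,0)$, and put

$$E=\{(1,0),(0,1),(1,1),(1,-1)\}.$$

For each $e\in E$, use a head with query $ce$ in plane $s$. Its key in that plane is $(c,0)$ at position $0$ and zero elsewhere. All other planes are zero. Its value bit marks position $0$.

Position $0$ has score $c\,[c\langle e,z\rangle]/\sqrt{d_k}$, and all other positions have score $0$. Hence (2) returns a number $f_e\in[0,1]$ that equals $1$ if $\langle e,z\rangle\ge1/16$ and equals $0$ if $\langle e,z\rangle\le-1/16$. An MLP stores the rounded value $u_{i,s}$ of

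$$u=\sum_{e\in E}(2f_e-1)e\in[-3,3]^2.$$

Doing this for all planes takes $O(r)$ layers.

For every unit vector $x$,

$$\sum_{e\in E}|\langle e,x\rangle|=3\max(|x_1|,|x_2|)+\min(|x_1|,|x_2|)\in[2\sqrt2,\sqrt{10}].$$

The upper bound gives $\|u\|_2\le\sqrt{10}$. At most one $e$ has $|\langle e,z\rangle|<1/16$, so the lower bound gives $\langle u,z\rangle\ge2\sqrt2-1/8>2.7$. Consequently $Ru$ has first coordinate at least $2.7$ and second coordinate at most $1.65$ in absolute value.

Multiplication by $c$ is exact. By (1), the roundings in $u_{i,s}=[u]$ and $[R\,cu_{i,s}]$ together move $cRu$ by less than $c/4$. So for any positions $i,j\ge1$, the vectors $cu_{i,s}$ and $cu_{j,s}$, each rotated by its own angle and rounded, have inner product at least

$$c^2(2.45^2-1.9^2)>2c^2.\tag{3}$$

**Votes.** In plane $s$, use query $-c\,a_{i,s}u_{i,s}$ and key $c\,a'_{j,s}u_{j,s}$. An MLP prepares the products exactly, because for a bit $a$ and $|x|\le3$,

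$$ax=\operatorname{ReLU}(x+4a-4)-\operatorname{ReLU}(-x+4a-4).$$

A plane contributes exactly zero unless $a_{i,s}=a'_{j,s}=1$. In that case $i\ge j\ge1$, and by (3) the plane contributes less than $-2c^2$. So the head selects $J_i$.

Each instruction takes $O(1)$ layers. The readout uses a one-hot register for the next token. ∎

### A.2 Proof of Lemma 3.4

**Lookups.** Suppose each position $j\ge1$ either offers a binary key or abstains, and position $i$ has a pattern over $\{0,1,*\}$. Encode a key bit $x$ as $(x,1-x)$, and the pattern symbols $0,1,*$ as $(1,0),(0,1),(0,0)$. Add one coordinate that is $1$ in all queries and in the keys of abstaining positions. Give position $0$ a zero key and zero values.

Then $J_i$ consists of $0$ and the matching positions $j\le i$. A value bit shared by all matches has mean $0$ or at least $1/2$. One clear vote therefore tests whether a match exists, or fetches the data of a match known to be unique.

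**Reference prefixes.** Let $n\le N$ be the context length. We mark initial intervals $A_0\subseteq\dots\subseteq A_r$ of sizes $n_k$, starting with $A_0=\{0\}$.

Given $A_k$, every position $i$ votes over $\{0,\dots,i\}$ on membership in $A_k$. It receives $1$ if $i+1\le2n_k$, and $0$ if $i+1\ge3n_k$. Using a lookup, let $A_{k+1}$ consist of the positions before the first one that receives $0$, or of all positions if none does. Then

$$\min(n,2n_k)\le n_{k+1}<3n_k.$$

In particular, $A_r$ is the whole context.

**Labels.** We now append bits to initially empty labels. A *block* is a maximal set of positions with the same label. For $k=r,\dots,0$ we maintain the following invariant:

> Labels are lexicographically nondecreasing along the context, $A_k$ is a block, and every block has fewer than $2n_k$ elements.

It holds for $k=r$. To pass from $k+1$ to $k$, first append the indicator of $i\notin A_k$. Now $A_k$ is a block, and all blocks have fewer than $2n_{k+1}<6n_k$ elements.

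Next perform the following round four times. Each $i\notin A_k$ votes, over $A_k$ and its own block, on membership in $A_k$. This set is selected by comparing labels while giving the positions in $A_k$ zero keys. If $i$ has rank $\rho\ge1$ in its block, the mean is $n_k/(n_k+\rho)$. So $i$ receives $1$ if $\rho\le n_k$, and $0$ if $\rho\ge2n_k$. Using a lookup, $i$ appends $1$ if it or an earlier member of its block received $0$. All other positions append $0$.

A round splits a block of size $x$ into a left part of size less than $2n_k$ and a right part of size at most $\max(0,x-n_k)$. Four rounds thus lower the strict bound on block sizes from $6n_k$ to $2n_k$, which restores the invariant.

Since $n_0=1$, the final labels $\lambda_i$ are strictly increasing. They have $5r$ bits.

**The latest match.** With increasing labels, $O(r)$ lookups find the latest position that matches a pattern. Append the label to the key. Determine the largest matching label from its leading bit downwards, testing each time whether the next bit can be $1$. Then fetch by the full label.

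**Binary positions.** For $i\ge2$, let $t$ be the first index at which $\lambda_{i-1}$ and $\lambda_i$ differ. No label lies between these two. Hence $t$ is the largest index such that $\lambda_i$ has a $1$ there and some position $j\ge1$ has a label beginning with $\lambda_i[<t]\,0$. One lookup per index finds this prefix, and its latest match is $i-1$. Position $1$ recognizes itself because it finds no such index.

Finally we use pointer jumping. Before round $k=0,\dots,r-1$, positions $1\le i\le2^k$ are *done* and hold $i-1$ in binary, while each position $i>2^k$ holds $\lambda_{i-2^k}$. Each of the latter fetches the data of position $i-2^k$. If that position is done, $i$ copies its number, sets bit $k$ and becomes done. Otherwise $i$ adopts its pointer.

At the end, all positions $i\ge1$ add one. Every stage uses $O(r)$ instructions and bits. ∎

### A.3 Proof of Lemma 3.5

Addition, subtraction and comparison of $r$-bit numbers take $O(r)$ local instructions. Binary positions are increasing labels, so the latest match also takes $O(r)$ instructions. Every lookup below is an existence test or a fetch by full position, so all votes are clear.

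**Prefix products.** Let each position hold an element of a monoid, with the identity at position $0$. Before round $k$, position $i$ holds the product over all $j\le i$ with $\lfloor j/2^k\rfloor=\lfloor i/2^k\rfloor$. If bit $k$ of $i$ is $1$, it fetches from the position obtained by clearing that bit and setting all lower bits. It multiplies by the result on the left, using the identity if that position is $0$.

For a fixed finite monoid, a round takes $O(1)$ instructions. The transition monoid of the automaton then solves (R). The same bound holds for addition modulo $2^r$ if each number is stored as a sum of two numbers, since two layers of full adders reduce four summands to two. One ordinary addition finishes the computation.

**Token format.** A *run token* records one step: the new state, the written symbols and the actual head displacements in $\{-1,0,1\}$. A summary contains one token for each cell index used so far, followed by the state. A cell token lists the symbols of all tapes at that index and marks the heads located there.

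Let $e\ge1$ be the position of the closing tag of the prompt. The model writes run tokens until the machine halts, and then writes the output. In task (S), it writes a summary if the machine has not halted after $e$ run tokens in the segment. That summary opens at position $2e+1\ge3$.

**Recovering the configuration.** A latest-match search gives $e$ and tells each token whether it is inside the prompt. The current state is that of the latest token carrying a state, or the initial state if there is none.

A head's starting cell is read from the position of the prompt token that marks it, and is $0$ for an input prompt. Adding the prefix sum of displacements gives its current cell.

An input or cell token at position $x+1$ of the prompt *writes* cell $x$. On each tape, a run token writes the current head cell minus its own displacement. Other tokens write nothing. The content of any chosen cell is given by its latest writer, and is blank if there is none. A cell index has been used exactly if it has a writer or is under a head.

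**The next token.** At the closing tag of the prompt or at a run token, the program emits `<outp>` if the state is halting. Otherwise it emits `<summ>` if the task is (S) and $i=2e$. Otherwise it reads the cells under the heads and emits the next run token.

In a final block opened at position $f$, position $i$ examines cell $i-f$. In an output block, it emits the symbol on the first tape, or `</outp>` if that symbol is blank. In a summary, it emits the cell token if the index has been used, and the state otherwise. After the state it emits `</summ>`.

This takes a constant number of searches, prefix sums and arithmetic operations, so the program is small.

**Lengths.** In (C), the sequence has $|w|+t_M(w)+|f_M(w)|+4\le N$ tokens, since $|f_M(w)|\le|w|+t_M(w)$.

In (S), each of the three parts of a segment has at most $s_M(w)+3$ tokens. A nonfinal segment performs $e$ steps and ends with at most $2e$ used cell indices, so it has $O(e)$ tokens. The final segment has $O(s_M(w))=O(|w|+t_M(w))$ tokens. The required bounds follow, and all contexts are proper. ∎

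## B Additional Material for Section 4

Write $\|x\|$ for the distance from a real number $x$ to the nearest integer, and let $\theta=B^{1/m}$.

### B.1 Proof of Theorem 4.1 and Corollary 4.2

Let $k$ be the least positive integer for which $a=\theta^k$ is rational. Then $k$ divides $m$. Also $a$ is an integer, because $\theta$ is an algebraic integer.

The polynomial $X^k-a$ is irreducible over $\mathbb Q$. A monic factor of degree $0<k'<k$ would have a rational constant term of absolute value $\theta^{k'}$, contradicting the choice of $k$. So $k$ is the degree of $\theta$, and $B=a^{m/k}$ gives both claims about $k$.

**Lemma B.1.** If $k\ge2$ and $\xi>1/2$, then
$$S:=\sum_{j<k}\theta^{2j}\,\|\xi\theta^{-j}\|^2\ge(4k\xi)^{-2/(k-1)}.$$

*Proof.* Let $z_j=\xi\theta^{-j}+\varepsilon_j$ be a nearest integer to $\xi\theta^{-j}$. Then $z_0\ge1$ and $0\le z_j\le2\xi\theta^{-j}$. So $\alpha_0=\sum_{j<k}z_j\theta^j$ is an algebraic integer in $(0,2k\xi]$.

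Let $\zeta$ be a primitive $k$-th root of unity. Under the other embeddings of $\mathbb Q(\theta)$, the number $\alpha_0$ becomes

$$\alpha_l=\sum_{j<k}(\xi+\varepsilon_j\theta^j)\zeta^{jl}=\sum_{j<k}\varepsilon_j\theta^j\zeta^{jl},\qquad1\le l<k.$$

Parseval's identity gives $\sum_{l\ge1}|\alpha_l|^2\le kS$. The norm of $\alpha_0$ is a nonzero integer, so the AM–GM inequality yields

$$1\le\prod_{l<k}|\alpha_l|\le2k\xi\left(\frac{kS}{k-1}\right)^{(k-1)/2}\le4k\xi\,S^{(k-1)/2}.\qquad∎$$

For $n\ge4$, apply the lemma with $\xi=n/2\pi$. Since $1-\cos2\pi x\ge8\|x\|^2$ and $\theta^{2j}\le B^2$, we get $\Gamma(n)\ge8B^{-2}(kn)^{-2/(k-1)}$. For $n\le3$, already $1-\cos n>1/4\ge B^{-2}$. The last claim of Theorem 4.1 follows from $k\le2^{k-1}$. ∎

For the corollary, $m=64$, $k=16$ and $\theta^{16}=10$. Suppose $n\ge1$ and $\|n\omega_s/2\pi\|\le1/12$ for all $s<64$.

If both $\|x\|$ and $\|10x\|$ are at most $1/12$, then $\|x\|=\|10x\|/10$. Applying this three times, with $\xi=n/(2000\pi)$, gives $\|\xi\theta^{-j}\|\le1/12000$ for all $j<16$. Since $\xi>1/12000$, the case $j=0$ forces $\xi>1/2$.

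Moreover $\sum_{j<16}\theta^{2j}<300$, so $S<1/480000$. Lemma B.1 now gives

$$n\ge\frac{2000\pi}{64}\cdot480000^{15/2}>10^{44}.\qquad∎$$

### B.2 Proof of Theorem 4.3 and Proposition 4.4

**Lemma B.2 (Offset heads).** Let $0<\gamma\le1$ satisfy $\Gamma(n)\ge\gamma$ for $1\le n<N$. Let $c$ be a power of two with $c^2\ge16\gamma^{-1}\sqrt{d_k}\ln(64N)$. Suppose $2^b\ge16m/\gamma$ and the normal range contains $[1/16,4c]$. For each $t\ge0$, some head selects $\{i-t\}$ at every position $t\le i<N$.

*Proof.* In plane $s$, use key $(c,0)$, and as query use $(c,0)$ turned by $-t\omega_s$. Without rounding, the inner product after rotation is $c^2(m-\Gamma(|i-t-j|))$.

In each plane the query is rounded twice and the key once, each time with error at most $2^{-b}c$. So the inner product changes by at most $4m2^{-b}c^2\le\gamma c^2/4$. Position $i-t$ therefore leads all other scores by at least $\gamma c^2/(2\sqrt{d_k})\ge\ln(64N)$. ∎

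For Theorem 4.3, choose $m=O_B(r)$ large enough for the program of Lemma 3.5 and at least $(r+1)\log_2B$. Theorem 4.1 allows $\gamma=1/(16B^2)$. Take the least $c$ permitted by Lemma B.2. The proof of Lemma 3.3 remains valid for this $c$.

Find position $0$ as in Appendix A.1. Before round $h=0,\dots,r-1$, positions $i<2^h$ are done and know $i$. Every other position reads the flag and number of position $i-2^h$ through an offset head. If that position is done, $i$ copies its number, sets bit $h$ and becomes done. Positions already done ignore the head: subtracting their flag inside the last ReLU of (2) forces $f=0$.

This gives binary positions in $O(r)$ layers. Lemma 3.5 and the clear case of Lemma 3.3 complete the proof. ∎

For Proposition 4.4, use one head with $t=1$, with value $+1$ on the symbol $1$ and $-1$ on all other tokens. The readout takes the sign of its output. On the empty word, the head sees only `<bos>` and rejects.

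Theorem 4.1 allows $\log(1/\gamma)=O_B(1+(\log\hat n)/m)$. Hence $b$ and $\log c$ can both be $O_B(\log m+(\log\hat n)/m)$, using that this quantity is $\Omega(\log\log\hat n)$. ∎

## C Additional Material for Section 5

### C.1 Flat Windows

Partition the positions into $K$ *classes* such that positions in one class have the same rounded rotation map $x\mapsto[\operatorname{rot}_ix]$. The *type* of an input position is its symbol together with its class. Below, a run means a $\delta$-run in (a) and (b), and the ordinary rounded computation in (c). The start token is understood to precede every word.

Call $(u,R)$ *$\ell$-flat* if one can choose a run on each word $uw$, $w\in\{0,1\}^R$, such that:

1. all these runs have the same layer inputs at the start token and on $u$;
2. across all these runs, the inputs to layers $1,\dots,\ell$ at a position of $w$ depend only on its type.

The empty word with any $R$ is $1$-flat, because embeddings have no positional term.

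**Lemma C.1.** If the transformer is correct, there is no $L$-flat pair with $R>K$ and $|u|+R<\hat n$.

*Proof.* Two positions $i<i'$ after $u$, within the next $R$, share a class. Extend $u$ up to position $i'$ by zeros and a single $1$, placed either at $i$ or at $i'$. The two extensions have the same multiset of types. So the chosen runs give every head the same multiset of pairs of rotated key and value.

Append a $0$ to both words and make no further perturbations. A head output depends only on the rotated query and this multiset. By induction over positions and layers, all later activations and all generated tokens agree, including any summaries.

The two words thus receive the same answer. Their second-to-last symbols differ, so one answer is wrong. ∎

In each part below, we turn an $\ell$-flat pair $(u,R)$ into an $(\ell+1)$-flat pair $(u',R')$, where $u'$ extends $u$ and $|u'|+R'\le|u|+R$. We keep the perturbations on $u$ and in layers below $\ell$. The only other perturbations are in layer $\ell$, after $u'$. It suffices to make the rounded head outputs there depend only on the type.

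### C.2 Proof of Theorem 5.1

For (a) and (b) we use the following condition.

> **(D)** In every continuation of $u'$ of length $R'$, each type occurs at most $\delta/2$ times as often as in the part of $u'$ after $u$.

After $u$, positions of equal type have equal queries, keys and values in layer $\ell$. Under (D), the continuation therefore receives total weight at most $\delta/2$ from each of its queries. Since values lie in $[-1,1]$, the exact head output is within $\delta$ of the softmax average over the start token and $u'$ alone. That average depends only on the type of the querying position. We choose it as the perturbed output, which makes $(u',R')$ $(\ell+1)$-flat.

**(a)** Take the residues modulo $P$ as classes. Let $R'$ be a multiple of $P$, and set

$$A=\lceil2/\delta\rceil R',\qquad u'=u\,0^A1^A.$$

Each type occurs $A/P$ times in the added part and at most $R'/P$ times in a continuation, so (D) holds. The step requires $R=2A+R'\le(7/\delta)R'$.

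Working backwards from a final length $2P$, we can start with a length of at most $2P(7/\delta)^{L-1}$. By Lemma C.1, this number is at least $\hat n$, which proves (a).

**(b)** Fix a plane and a nonzero vector in $\mathbb F_{\rm act}^2$. A given coordinate of its rotation equals a given rounding boundary for at most two angles. So there are at most $4|\mathbb F_{\rm act}|^3$ critical angles. They cut the circle into at most $8|\mathbb F_{\rm act}|^3$ points and arcs, on each of which the rounded rotation map is constant. We may thus take $K\le(8|\mathbb F_{\rm act}|^3)^{m'}$.

Fill the $R=FR'\le\hat n$ positions after $u$ so that the symbols alternate within each class. Divide these positions into $F$ consecutive intervals of length $R'$.

Suppose a class occurs $x$ times in an interval, and $y$ times in the earlier intervals. Say that it *spoils* the interval if $x>(\delta/2)\lfloor y/2\rfloor$. In that case $x\ge1$ and $y+x\ge(1+\delta/8)y$. So each class spoils $O(\delta^{-1}\log\hat n)$ intervals.

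For a suitable $F=O(K\delta^{-1}\log\hat n)$, some interval is spoiled by no class. Let $u'$ end just before it. Then (D) holds. Working backwards from a final length $K+1$, Lemma C.1 gives $(K+1)F^{L-1}\ge\hat n$, which proves (b).

**(c)** Here $K=1$, and the types are the two symbols. Fix a head of layer $\ell$ and the symbol of the querying position. Let $x$ and $y$ count the zeros and ones after $u$, up to and including that position. The softmax normalizer $Z$ and the unnormalized weighted sum of values are affine functions of $(x,y)$.

If attention weights are exact, the rounded output is determined by comparing each coordinate of that sum with $\tau Z$, for every rounding boundary $\tau$ of $\mathbb F_{\rm act}$. These comparisons are signs of affine functions.

Suppose instead that attention weights are rounded. Inner products lie in $2^{-2p}\mathbb Z\cap[-D2^{2p},D2^{2p}]$, so there are at most $3D2^{4p}$ possible scores. All rounded weights are therefore determined by comparing $Z$ with at most $C=3D2^{5p}$ constants. These comparisons have at most $2C+1$ joint outcomes. For each outcome, the head output is affine in $(x,y)$, and its rounding is determined by at most $D|\mathbb F_{\rm act}|$ further signs.

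In both cases, over all heads and both symbols, the rounded outputs are determined by the signs of $F=(D2^p)^{O(1)}$ affine functions of $(x,y)$.

Put $W=4FR'$ and choose $(x_0,y_0)$ uniformly from $\{0,\dots,W-1\}^2$. Consider a nonconstant function $g=\alpha x+\beta y+\eta$, where by symmetry $|\alpha|\ge|\beta|$. If its sign varies within $\ell_1$-distance $R'$ of $(x_0,y_0)$, then $|g(x_0,y_0)|\le|\alpha|R'$. For each $y_0$, this holds for at most $2R'+1$ values of $x_0$.

Since $F(2R'+1)<W$, some choice of $(x_0,y_0)$ makes all signs constant within that distance. Then $u'=u\,0^{x_0}1^{y_0}$ gives an $(\ell+1)$-flat pair $(u',R')$, and $R=9FR'$ suffices.

Working backwards from a final length $2$, Lemma C.1 gives $2(9F)^{L-1}\ge\hat n$, which proves (c). ∎
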